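# A Faithful Higher-order Mutual Information

Claude

*Autonomous unpublished manuscript*

**Abstract**—We extend mutual information to $n$ finite-valued random variables so that it vanishes if and only if the variables can be generated without a cause common to all of them. The extension is a coding rate: $n$ terminals simulate the source, any $n-1$ of them share randomness for free, and a helper who sees all this randomness pays for private hints. The rate equals the mutual information for $n=2$, obeys data processing, and never increases when a variable is added. It lies between the Gács–Körner common information and the smallest pairwise mutual information. We also determine the interval of values that measures satisfying additivity and three further axioms can assign to a source. It is a single point for $n=2$, but for every $n\ge3$ it can fill almost the whole range from zero to the pairwise bound. A nonconstructive argument gives a fully additive, monotone extension with the same zero set as the coding rate. Finally, we evaluate the rate for nonnegatively equicorrelated Gaussian variables, and show that Østergaard's higher-order common information is not monotone in $n$.

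## I. Introduction

Large pairwise dependence does not imply that anything is common to all of $X_1,\dots,X_n$. If $A,B,C$ are independent fair bits, the triple $((A,B),(A,C),(B,C))$ has
$$\min_{i\ne j}I(X_i;X_j)=1,$$
although no bit occurs three times. Østergaard [1] therefore asked for an extension of mutual information that detects whether the *same* information is present in every variable.

The classical candidates fall short. Wyner's common information [2] generally exceeds the mutual information, and its multivariate form can grow when variables are added [3]. The Gács–Körner common information [4],
$$C_{\rm GK}(\mathbf X)\triangleq\max\{H(W):H(W|X_i)=0\text{ for all }i\},$$
is discontinuous and vanishes for every source of full support. The interaction information [5] can be negative. Partial information decomposition [6], [7] mainly concerns the information shared about a designated target.

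The higher-order common information (HCI) $R(\mathbf X)$ of [1] passes one variable through a sequence of information bottlenecks. It lies between $C_{\rm GK}$ and the pairwise bound, and it counts the common components of sources made of independent components. Its monotonicity in $n$ was proved only under an additional assumption. It is also positive for weakly correlated Gaussian triples that can be built from pairwise shared noise alone.

The underlying question has a precise causal form, studied by Steudel and Ay [8]. Call $\mathbf X$ *ancestor-free* if it can be generated from independent random variables, none of which influences all $n$ coordinates. Call a measure *faithful* if it vanishes exactly on the ancestor-free sources. For $n=2$ these are the independent pairs, so mutual information is faithful. For larger $n$, the entropy inequalities of [8] give only sufficient conditions for a common ancestor. The inflation hierarchy [9] is a complete test [10], but it does not measure an amount of information.

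In this paper, we define a simulation rate $R_c(\mathbf X)$ for finite-alphabet sources. It equals $I(X_1;X_2)$ for $n=2$, is monotone in $n$, and satisfies
$$C_{\rm GK}(\mathbf X)\le R_c(\mathbf X)\le\min_{i\ne j}I(X_i;X_j).$$
Our main result is that it is faithful:
$$R_c(\mathbf X)=0\iff\mathbf X\text{ is ancestor-free}.$$
The difficulty is that the helper chooses its hints after seeing the shared randomness. Conditioning on even a few hint bits destroys the independence of that randomness, so the usual reduction to one letter fails.

We then ask how far an extension of mutual information can be canonical. Under four axioms, which for $n=2$ characterize mutual information, the possible values at $\mathbf X$ form exactly the interval $[R_d(\mathbf X),R_c(\mathbf X)]$, where
$$R_d(\mathbf X)\triangleq\sup_T\Big\{\sum_{i=1}^nI(T;X_i)-(n-1)I(T;\mathbf X)\Big\}.\tag{1}$$
One of these additive extensions is symmetric, monotone in $n$, and faithful.

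The closest coding problem is that of Kurri, Prabhakaran and Sarwate [11], who use the same pattern of shared randomness with a broadcast message. When the sender does not see the randomness, they obtain a Wyner-type rate, which can exceed the pairwise bound. When it does, they give an achievable rate. Our converse also determines when the optimal rate of this second problem is zero. The functional (1) is known from common randomness generation with an omniscient helper [12], and the choice $T=\mathbf X$ gives the test of [8]. The relation between $R_d$ and $R_c$ is modeled on that between distillable entanglement and entanglement cost [13], [14].

### A. Notation

Logarithms are to base two, and $h_2$ is the binary entropy function. Random variables are finite-valued unless stated otherwise. A *source* is a tuple $\mathbf X=(X_1,\dots,X_n)$ with $n\ge2$. We write $\mathbf X\otimes\mathbf Y$ for the source $((X_i,Y_i))_i$ with $\mathbf X$ and $\mathbf Y$ independent, and $\mathbf X^m$ for the $m$-fold product. For jointly distributed sources, put
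$$d(\mathbf Y|\mathbf X)\triangleq\sum_iH(Y_i|X_i).$$
The tuple $\mathbf Z$ without its $i$th entry is $Z_{-i}$, and $Z_{<i}=(Z_1,\dots,Z_{i-1})$. The dual total correlation is
$$\mathrm{DTC}(\mathbf Z)\triangleq\sum_iH(Z_{-i})-(n-1)H(\mathbf Z)=\sum_iI(Z_i;Z_{>i}|Z_{<i}).$$

We use the strong functional representation lemma (SFRL) [15]. For finite-valued $A,B$, it gives a finite-valued $V$, independent of $A$, such that $B$ is a function of $(A,V)$ and
$$H(B|V)-I(A;B)=I(A;V|B)\le\log(I(A;B)+1)+4.$$

### B. Paper organization

Section II defines $R_c$ and gives its basic properties. Section III proves faithfulness, and Section IV treats additive extensions. Sections V and VI consider Gaussian and discrete sources. The proofs of the theorems in these two sections are in the appendix.

## II. Higher-order Mutual Information

### A. Definition

**Definition 1 (Ancestor-free source).** A source is ancestor-free if it has the law of $(f_1(Z_{-1}),\dots,f_n(Z_{-n}))$ for some mutually independent *seeds* $Z_1,\dots,Z_n$ and functions $f_i$. The set of such laws on a given alphabet is denoted by $\mathcal N$.

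The seed $Z_i$ collects randomness that is unavailable to terminal $i$. Allowing seeds with infinitely many values does not enlarge $\mathcal N$ [16]. Indeed, the output law is an average over $Z_1$ of laws on the joint alphabet, whose size we denote by $s$. By Carathéodory's theorem, $s$ values of $Z_1$ suffice, and the same applies to each seed in turn. In particular, $\mathcal N$ is compact.

**Definition 2 (Simulation rate).** A scheme of blocklength $m$ consists of:

- mutually independent seeds $Z_1,\dots,Z_n$;
- hints $M_i\in\mathcal M_i$, with an arbitrary joint conditional law given $\mathbf Z$;
- outputs $\widehat X_i=f_i(Z_{-i},M_i)$.

Its *length* is $\sum_i\log|\mathcal M_i|$. Its *error* is the total variation distance between the laws of $\widehat{\mathbf X}$ and $\mathbf X^m$. The rate $R_c(\mathbf X)$ is the infimum of all $\theta$ for which there are schemes with $m\to\infty$, length at most $m\theta$, and error tending to zero.

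**Lemma 1.** *Let*
$$u(\mathbf X)\triangleq\inf\sum_iH(X_i|Z_{-i}),$$
*where the infimum is over mutually independent $Z_1,\dots,Z_n$ coupled arbitrarily with $\mathbf X$. Then*
$$R_c(\mathbf X)=\lim_{m\to\infty}\frac{u(\mathbf X^m)}m=\inf_m\frac{u(\mathbf X^m)}m.$$

*Proof:* Product couplings show that $u$ is subadditive, so the limit exists and equals the infimum.

For achievability, take many independent copies of a coupling of $\mathbf X^m$ and $\mathbf Z$. Let $M_i$ be a Slepian–Wolf description of the copies of $X_i^m$, with the copies of $Z_{-i}$ as side information.

Conversely, take a scheme of length $r$ and error $\varepsilon$. Couple its output with $\mathbf X^m$ so that they differ with probability $\varepsilon$. Fano's inequality gives $u(\mathbf X^m)\le r+n+\varepsilon m\log s$. ∎

Lemma 1 immediately gives
$$R_c(\mathbf X^m)=mR_c(\mathbf X),\qquad R_c(\mathbf X\otimes\mathbf Y)\le R_c(\mathbf X)+R_c(\mathbf Y).\tag{2}$$
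Since $H(Y_i|Z_{-i})\le H(X_i|Z_{-i})+H(Y_i|X_i)$, it also gives
$$R_c(\mathbf Y)\le R_c(\mathbf X)+d(\mathbf Y|\mathbf X)\tag{3}$$
for every coupling.

Ancestor-free sources have $R_c=0$. They include every source with a constant coordinate $X_i$, for which we take $Z_i=\mathbf X$. Taking $Z_1=W$ shows that $R_c(W,\dots,W)\le H(W)$.

### B. Upper Bound

Dependent seeds can be produced at a rate equal to their dual total correlation. For $n=2$, this is the reverse Shannon theorem [17].

**Lemma 2.** *For any $\mathbf Z$ jointly distributed with $\mathbf X$, whether or not its entries are independent,*
$$R_c(\mathbf X)\le\mathrm{DTC}(\mathbf Z)+\sum_iH(X_i|Z_{-i}).$$

*Proof:* By (3), it suffices to treat the source $(Z_{-1},\dots,Z_{-n})$. Apply the SFRL to each pair $(Z_{<k},Z_k)$, obtaining $Z_k=g_k(Z_{<k},V_k)$. Take the $V_k$ mutually independent and generate $\mathbf Z$ recursively. We use the $V_k$ as seeds.

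Terminal $i$ can compute $Z_{<i}$ from $V_{<i}$. For $k>i$, let $B$ denote $Z_{<k}$ with $Z_i$ removed. Then
$$\begin{aligned}H(Z_k|B,V_k)&=I(Z_k;Z_i|B,V_k)\\&\le I(Z_k,V_k;Z_i|B)\\&\le I(Z_k;Z_i|B)+I(V_k;Z_{<k}|Z_k).\end{aligned}$$
Summing over $k>i$ and then over $i$ gives
$$\sum_iH(Z_{-i}|V_{-i})\le\mathrm{DTC}(\mathbf Z)+n^2\big(\log(H(\mathbf Z)+1)+4\big).$$
Apply this bound to $\mathbf Z^m$, divide by $m$, and use Lemma 1. ∎

### C. Lower Bound

**Lemma 3.** *For any two sources with $n$ coordinates,*
$$R_c(\mathbf X\otimes\mathbf Y)\ge R_c(\mathbf X)+R_d(\mathbf Y).$$
*In particular, $R_c\ge R_d$.*

*Proof:* Couple independent seeds $\mathbf Z$ with $\mathbf X\otimes\mathbf Y$, and generate $T$ from $\mathbf Y$ by any channel. Since $T$ is independent of $\mathbf X$, Lemma 2 applies conditionally on each value of $T$. Averaging gives
$$R_c(\mathbf X)\le\mathrm{DTC}(\mathbf Z|T)+\sum_iH(X_i,Y_i|Z_{-i},T).$$
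Because $\mathrm{DTC}(\mathbf Z)=0$, we have
$$\mathrm{DTC}(\mathbf Z|T)=(n-1)I(T;\mathbf Z)-\sum_iI(T;Z_{-i}).$$
Therefore,
$$\begin{aligned}\sum_iH(X_i,Y_i|Z_{-i})-R_c(\mathbf X)&\ge\sum_iI(T;X_i,Y_i,Z_{-i})-(n-1)I(T;\mathbf Z)\\&\ge\sum_iI(T;Y_i)-(n-1)I(T;\mathbf Y).\end{aligned}$$
Apply this to $\mathbf X^m,\mathbf Y^m,T^m$ and use Lemma 1. The last claim is the case of constant $\mathbf X$. ∎

### D. Properties

**Theorem 1.** *For finite-alphabet sources, $R_c$ has the following properties.*

1. *It is symmetric, and $R_c(X_1,X_2)=R_d(X_1,X_2)=I(X_1;X_2)$.*
2. *$R_c(X_1,\dots,X_{n+1})\le R_c(X_1,\dots,X_n)$, with equality if $X_{n+1}$ determines one of $X_1,\dots,X_n$.*
3. *$C_{\rm GK}\le R_d\le R_c\le\min_{i\ne j}I(X_i;X_j)$.*
4. *It is continuous in the law, and it does not increase when the coordinates pass through independent channels.*
5. *If $X_i=(U_j)_{j\in A_i}$ with independent $U_j$, then $R_c(\mathbf X)=\sum_{j\in\cap_iA_i}H(U_j)$.*

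*Proof:* 1) Symmetry is clear. For $n=2$, use $\mathbf Z=(X_2,X_1)$ in Lemma 2 and $T=X_1$ in (1).

2) By Lemma 1, it suffices to prove both claims for $u$. Given seeds for $n$ coordinates, write $X_{n+1}$ as a function of $(\mathbf Z,V)$ with $V$ independent of $\mathbf Z$. Append $V$ to $Z_1$ and let $Z_{n+1}$ be constant. The new term in the sum is zero, and the old terms do not increase.

Now suppose that $X_{n+1}$ determines $X_1$. Take seeds for $n+1$ coordinates and put $B=(Z_2,\dots,Z_n)$. Independence gives
$$I(X_1;Z_1|B)+I(X_1;Z_{n+1}|B)\le H(X_1|B).$$
Rearranging,
$$H(X_1|B)\le H(X_1|B,Z_{n+1})+H(X_1|B,Z_1)\le H(X_1|Z_{-1})+H(X_{n+1}|Z_{-(n+1)}).$$
Thus, merging $Z_1$ with $Z_{n+1}$ gives seeds for $n$ coordinates with no larger sum.

3) For the first inequality, let $T$ be a common function in (1). The second is Lemma 3, and the third follows from 1) and 2).

4) Continuity follows from (3), a maximal coupling, and Fano's inequality. The channel outputs are coordinatewise functions of $\mathbf X\otimes\mathbf N$, where $\mathbf N$ has independent coordinates and is therefore ancestor-free. Now use (2) and (3).

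5) Let $W$ collect the common components. The source is the product of $(W,\dots,W)$ and of sources that each have a constant coordinate. Hence $R_c\le H(W)$, and 3) gives the reverse inequality. ∎

## III. Faithfulness

Let $\mathbf X$ have law $P$ on a joint alphabet of size $s$. Define
$$\lambda\triangleq\min_{Q\in\mathcal N}D(Q\|P),\qquad\gamma\triangleq\sup_{k\in\mathbb N}\frac{k\lambda-s\log(k+1)}{k^n}.$$
Since $\mathcal N$ contains the point masses, $\lambda$ is finite. If $P\notin\mathcal N$, then compactness and Pinsker's inequality give $\lambda>0$, and hence $\gamma>0$.

**Theorem 2 (Faithfulness).** *For a finite-alphabet source, every scheme of blocklength $m$ and length $r$ has error at least*
$$1-2^{\,r-\gamma m}.$$
*This holds even if every terminal receives all the hints. Consequently $R_c(\mathbf X)\ge\gamma$, and $R_c(\mathbf X)=0$ if and only if $\mathbf X$ is ancestor-free.*

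The key step is that $P^m$ has exponentially small overlap with every ancestor-free law on blocks, however that law correlates the letters. The proof combines two known devices. One is the array of copies of the seeds used in inflation [9], [10]. The other is the convexity argument for counting complete partite hypergraphs [18].

**Lemma 4.** *For every ancestor-free law $Q$ on the alphabet of $\mathbf X^m$,*
$$\omega\triangleq\sum_x\min\{Q(x),P^m(x)\}\le2^{-\gamma m}.$$

*Proof:* Let $Q$ be the law of $F(\mathbf Z)=(f_i(Z_{-i}))_i$. On its support, put
$$A(x)=\min\{1,P^m(x)/Q(x)\}.$$
Then $\mathbb E\,A(F(\mathbf Z))=\omega$ and $Q(x)A(x)\le P^m(x)$.

Fix $k$, and take independent copies $Z_j^{(b)}$, $b\in\mathbb Z_k$, of every seed. For each cell $a\in\mathbb Z_k^n$, define the block
$$F^a=F\big(Z_1^{(a_1)},\dots,Z_n^{(a_n)}\big).$$
We bound the expectation of $\Pi\triangleq\prod_aA(F^a)$ in two ways.

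*Lower bound.* Condition on all copies of $Z_1,\dots,Z_{n-1}$. Then $\Pi$ is a product of $k$ independent, identically distributed factors, one for each value of $a_n$. Jensen's inequality gives
$$\mathbb E\,\Pi\ge\Big(\mathbb E\prod_{a:\,a_n=0}A(F^a)\Big)^k.$$
Repeating this step for the other $n-1$ seeds yields
$$\mathbb E\,\Pi\ge\omega^{k^n}.\tag{4}$$

*Upper bound.* Fix the values of all copies. For $t=1,\dots,m$, let $Q_t$ be the empirical law of the $t$th letter of $F^a$ over all cells $a$. A uniformly chosen cell has independent coordinates $a_1,\dots,a_n$, and the $i$th coordinate of $F^a$ does not depend on $a_i$. Hence $Q_t\in\mathcal N$, so that $D(Q_t\|P)\ge\lambda$.

Partition the cells into the $k^{n-1}$ diagonals
$$\Delta=\{a+(b,\dots,b):b\in\mathbb Z_k\}.$$
Let $Q_{t,\Delta}$ be the empirical law of the $t$th letter on $\Delta$, and put
$$G_\Delta=\sum_{t=1}^mD(Q_{t,\Delta}\|P).$$
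These quantities are finite when $\Pi>0$. Since $Q_t$ is the average of the $Q_{t,\Delta}$, convexity shows that the average of the $G_\Delta$ is at least $m\lambda$. By convexity of the exponential function,
$$1\le2^{-km\lambda}\,k^{1-n}\sum_\Delta2^{kG_\Delta}\qquad\text{whenever }\Pi>0.\tag{5}$$

The cells of one diagonal use disjoint copies of the seeds, so their blocks are independent with law $Q$. Moreover, $\Pi\le\prod_{a\in\Delta}A(F^a)$. Using $QA\le P^m$, we obtain
$$\mathbb E\big[\Pi\,2^{kG_\Delta};\,\Pi>0\big]\le\Big(\mathbb E\,2^{kD(\widehat P_k\|P)}\Big)^m\le(k+1)^{sm},$$
where $\widehat P_k$ is the type of $k$ independent samples from $P$. The last step holds because there are at most $(k+1)^s$ types, and a type $\tau$ has probability at most $2^{-kD(\tau\|P)}$.

Multiply (5) by $\Pi$, take expectations, and use (4). This gives
$$\omega^{k^n}\le2^{-km\lambda}(k+1)^{sm}.$$
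Optimizing over $k$ proves the lemma. ∎

*Proof of Theorem 2:* For each of the $2^r$ values $\mu$ of the hint vector, let $Q_\mu$ be the output law when the terminals use $\mu$ regardless of the seeds. Each $Q_\mu$ is ancestor-free, also when all terminals see all of $\mu$. The actual output law $\widehat P$ satisfies $\widehat P\le\sum_\mu Q_\mu$ pointwise. If $\varepsilon$ is the error, Lemma 4 gives
$$1-\varepsilon=\sum_x\min\{\widehat P(x),P^m(x)\}\le\sum_\mu\sum_x\min\{Q_\mu(x),P^m(x)\}\le2^{r-\gamma m}.$$
Hence $R_c\ge\gamma$, which is positive when $P\notin\mathcal N$. We have already seen that $R_c=0$ on $\mathcal N$. ∎

**Remark 1.** Suppose that $X_i^m=f_i(Z_{-i})$ for all $i$, with seeds that may be dependent. Lemma 2 and Theorem 2 give $\mathrm{DTC}(\mathbf Z)\ge\gamma m$. Thus, a sublinear amount of dependence among the seeds can never replace a common ancestor.

## IV. Additive Extensions of Mutual Information

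**Definition 3 (Admissible measure).** Fix $n$. A real function $L$ of the laws of finite-alphabet sources is *admissible* if:

- (A1) $L(\mathbf X\otimes\mathbf Y)=L(\mathbf X)+L(\mathbf Y)$;
- (A2) $L(\mathbf Y)\le L(\mathbf X)+d(\mathbf Y|\mathbf X)$ for every coupling;
- (A3) $L(\mathbf X)=0$ if some coordinate is constant;
- (A4) $L(W,\dots,W)=H(W)$.

Axiom (A2) says that one more bit at one terminal adds at most one bit of common information. It implies invariance under relabeling. As in Theorem 1, the axioms imply continuity and data processing.

**Theorem 3 (Range of the admissible measures).** *For every finite-alphabet source,*
$$\{L(\mathbf X):L\text{ admissible}\}=[R_d(\mathbf X),R_c(\mathbf X)].$$
*In particular, mutual information is the only admissible measure for $n=2$.*

*Proof:* The admissible measures form a convex set. It therefore suffices to prove both bounds and to attain both endpoints.

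*The bound $L\le R_c$.* For independent seeds, $(Z_{-i})_i$ is a product of $n$ sources that each have a constant coordinate. Its value is zero by (A1) and (A3). Then (A1) and (A2) give $mL(\mathbf X)\le u(\mathbf X^m)$.

*The bound $L\ge R_d$.* For any function $W$ of $\mathbf X^m$, the axioms give
$$mL(\mathbf X)\ge H(W)-\sum_iH(W|X_i^m)=\sum_iI(W;X_i^m)-(n-1)H(W).$$
Given $T$, write $T^m=g(\mathbf X^m,V)$ by the SFRL. Apply the inequality to $W=g(\mathbf X^m,v)$ and average over $v$. The bound follows because
$$I(T^m;X_i^m|V)\ge mI(T;X_i),\qquad H(T^m|V)\le mI(T;\mathbf X)+O(\log m).$$

*The lower endpoint.* We check that $R_d$ is admissible. Axioms (A3) and (A4) are immediate. For (A2), generate $T$ from $\mathbf Y$, and use
$$I(T;Y_i)\le I(T;X_i)+H(Y_i|X_i),\qquad I(T;\mathbf Y)\ge I(T;\mathbf X).$$
Product auxiliaries give superadditivity. Subadditivity holds because, for independent $\mathbf X$ and $\mathbf Y$,
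$$\begin{aligned}I(T;X_i,Y_i)&\le I(T;X_i)+I(T,\mathbf X;Y_i),\\ I(T;\mathbf X,\mathbf Y)&=I(T;\mathbf X)+I(T,\mathbf X;\mathbf Y).\end{aligned}$$

*The upper endpoint.* This step is a form of the duality between rates and additive monotones [19]. Fix a source $\mathbf X_0$ and define
$$f(\mathbf Y)=\lim_{N\to\infty}\big[R_c(\mathbf Y\otimes\mathbf X_0^N)-NR_c(\mathbf X_0)\big].$$
By (2) and (3), the sequence is nonincreasing and nonnegative. By Lemma 3 and (2),
$$R_d(\mathbf X)\le f(\mathbf X\otimes\mathbf Y)-f(\mathbf Y)\le R_c(\mathbf X).\tag{6}$$
For $\mathbf X=\mathbf X_0$, the right inequality is an equality, by a shift of $N$.

Sources up to relabeling form a commutative semigroup under $\otimes$. Every commutative semigroup has an invariant mean [20]. This is a positive linear functional $\mathsf M$ on bounded functions that satisfies $\mathsf M1=1$ and is invariant under translations. Define
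$$L(\mathbf X)=\mathsf M_{\mathbf Y}\big[f(\mathbf X\otimes\mathbf Y)-f(\mathbf Y)\big].$$
To obtain (A1) for $\mathbf X\otimes\mathbf X'$, add and subtract $f(\mathbf X'\otimes\mathbf Y)$ and use invariance. Axiom (A2) follows from (3), with the factor $\mathbf Y\otimes\mathbf X_0^N$ coupled to itself. Axioms (A3) and (A4) follow from (6). Finally, $L(\mathbf X_0)=R_c(\mathbf X_0)$. ∎

**Theorem 4 (An additive faithful extension).** *There is a measure $J$, defined on finite-alphabet sources for all $n\ge2$, that is symmetric, admissible and faithful for every $n$, and satisfies*
$$J(X_1,\dots,X_{n+1})\le J(X_1,\dots,X_n).$$

*Proof:* First fix the number $N$ of coordinates. Enumerate the sources $\mathbf X_1,\mathbf X_2,\dots$ with rational probabilities. By Theorem 3, choose admissible $L_k$ with $L_k(\mathbf X_k)=R_c(\mathbf X_k)$.

If $\mathbf X$ is not ancestor-free, then $R_c(\mathbf X)>0$ by Theorem 2. For a sufficiently close $\mathbf X_k$, maximally coupled with $\mathbf X$,
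$$L_k(\mathbf X)\ge R_c(\mathbf X)-d(\mathbf X|\mathbf X_k)-d(\mathbf X_k|\mathbf X)>0.$$
Since $0\le L_k\le R_c$, the sum $\sum_k2^{-k}L_k$ is admissible and faithful. Let $L^{[N]}$ be its average over the permutations of the coordinates.

We next extend $L^{[N]}$ to other numbers of coordinates. For $2\le n<N$, put
$$L^{[N]}(X_1,\dots,X_n)=L^{[N]}(X_1,\dots,X_n,\Omega,\dots,\Omega),$$
where $\Omega$ is any variable that determines $\mathbf X$. Every such choice gives the same value as $\Omega=\mathbf X$. One inequality is (A2). For the other, write $\Omega=g(\mathbf X,V)$ with $V$ independent of $\mathbf X$, and note that giving $V$ to the last $N-n$ coordinates costs nothing by (A1) and (A3).

This extension is symmetric and satisfies (A1), (A3) and (A4). Using one $\Omega$ on both sides of each comparison, it also satisfies (A2) and is nonincreasing in $n$ for $n\le N$.

For $n>N$, put $L^{[N]}=R_d$. By (1), $R_d$ is nonincreasing in $n$, and $R_d\le L^{[N]}$ on $N$ coordinates. Thus $L^{[N]}$ is admissible and monotone for all $n$, and faithful for $n=N$. The measure $J=\sum_{N\ge2}2^{1-N}L^{[N]}$ has all the stated properties. ∎

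## V. Gaussian Sources

For real-valued variables, define $R_c$ and $R_d$ as suprema over finite quantizations of the coordinates, as is done for mutual information.

**Theorem 5 (Equicorrelated Gaussian variables).** *Let $X_1,\dots,X_n$ be jointly Gaussian scalars with common correlation coefficient $\rho\in[0,1)$. If $\rho\le\frac{n-2}{n-1}$, then $R_c=R_d=0$. Otherwise,*
$$R_c(\mathbf X)=R_d(\mathbf X)=\frac12\log\frac{(n-1)^{n-2}}{(1-\rho)\,(1+(n-1)\rho)^{n-1}}.\tag{7}$$

*Proof:* See the appendix. ∎

For $n=2$, (7) is $-\frac12\log(1-\rho^2)$. For $n=3$, the rate becomes positive at $\rho=1/2$, whereas the HCI equals $-\frac12\log(1-\rho^4)$ [1].

## VI. Discrete Sources

The interval in Theorem 3 can be almost as long as the pairwise bound allows.

**Theorem 6 (Selector source).** *Let $V$ be uniform on $\{0,1\}^k$ with $k\ge32$, and let $S$ be an independent fair bit. With $\mathtt e$ an erasure symbol, define*
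$$(X_1,X_2,X_3)=\begin{cases}(V,(0,V),(0,\mathtt e)),&S=0,\\(V,(1,\mathtt e),(1,V)),&S=1.\end{cases}$$
*Then*
$$R_d(\mathbf X)=0,\qquad1-h_2(16/k)\le R_c(\mathbf X)\le1=\min_{i\ne j}I(X_i;X_j).$$

*Proof:* See the appendix. ∎

By Theorem 1 and the monotonicity of $R_d$, the same bounds hold after adding coordinates equal to $(S,V)$. Hence the axioms do not single out a measure for any $n\ge3$.

**Example 1.** Consider the binary common-source model of [1] with $n=3$. Here $X_j=U\oplus N_j$, where $U$ is a fair bit and the $N_j$ are independent $\mathrm{Bern}(p)$ variables. The signs $(-1)^{X_j}$ are unbiased and have pairwise correlation $(1-2p)^2$. In a symmetric ancestor-free triple of unbiased signs, this correlation is at most $\sqrt2-1$ [21]. By Theorem 2, $R_c>0$ whenever $(1-2p)^2>\sqrt2-1$. △

We finally show that the monotonicity in Theorem 1 fails for the HCI, which answers the question left open in [1]. The HCI starts from a reference $T=X_i$ and performs $n-2$ stages with distinct targets $X_j$, $j\ne i$. Each stage replaces $T$ by a channel output $T'$ that maximizes $I(T';X_j)$ subject to $I(T';T)\le I(T;X_j)$, and that is its own minimal sufficient statistic for $X_j$. The final value $\min_jI(T;X_j)$ is maximized over orders and optimizers, and minimized over references.

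**Example 2.** Let $A,B,C$ be independent fair bits. Write $A^{(\alpha)}$ for an erasure observation that retains $A$ with probability $\alpha$. With all four erasure patterns independent, define
$$X_1=(A,B,C),\quad X_2=(A^{(1/2)},C^{(1/4)}),\quad X_3=(B^{(1/2)},C^{(1/4)}),\quad X_4=C.$$

For the first three variables, take the reference $X_1$ and the target $X_2$. The budget is $3/4$, and every feasible $T$ satisfies
$$I(T;X_2)=\tfrac18I(T;A,C)+\tfrac38I(T;A)+\tfrac18I(T;C)\le\tfrac14I(T;X_1)+\tfrac14I(T;A)\le\tfrac38.$$
The choice $T=A^{(3/4)}$ attains this bound. Hence every optimizer has $I(T;A)=I(T;X_1)$. It is then independent of $(B,C)$, and thus of $X_3$. The other order is symmetric, so $R(X_1,X_2,X_3)=0$.

For all four variables, use $X_4$ as the first target, or $X_1$ if $X_4$ is the reference. An optimizer can be generated from the $C$-component of the reference alone, because averaging out the other components preserves relevance and does not increase the rate. From then on, the representation is related to each nonreference variable only through $C$.

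A stage with a positive budget has a positive optimum, since a sufficiently erased copy of its input is feasible after reduction to a minimal sufficient statistic. Every variable contains a clean or erased copy of $C$. Both budgets are therefore positive, and the final representation is dependent on $C$ and on every $X_j$. Hence
$$R(X_1,X_2,X_3,X_4)>0=R(X_1,X_2,X_3).\qquad\triangle$$

## Appendix

### A. Proof of Theorem 5

Normalize the variables to zero mean and unit variance. Suppose first that $\rho\le\frac{n-2}{n-1}$. For $n=2$, the variables are independent. For $n\ge3$, we can write
$$X_i=\sqrt{\frac{\rho}{n-2}}\sum_{k\ne i}G_k+N_i,$$
with independent standard Gaussian $G_k$ and independent private Gaussian noise $N_i$. Every quantization is then ancestor-free.

Now let $\rho>\frac{n-2}{n-1}$. The covariance matrix has eigenvalue $\alpha=1+(n-1)\rho$ in the all-ones direction, and eigenvalue $\beta=1-\rho$ on its orthogonal complement. Note that $\alpha+(n-1)\beta=n$.

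For the upper bound, put
$$Z_k=\frac1{n-1}\sum_jX_j-X_k,$$
so that $X_i=\sum_{k\ne i}Z_k$. The covariance matrix of $\mathbf Z$ has eigenvalues $\alpha/(n-1)^2$ and $\beta$. Each diagonal entry of its inverse equals $(n-1)/(\alpha\beta)$. Hence
$$\mathrm{DTC}(\mathbf Z)=\frac12\log\frac{\alpha\beta^{n-1}}{(n-1)^2}+\frac n2\log\frac{n-1}{\alpha\beta},$$
which is the right-hand side of (7).

Fix a quantization of $\mathbf X$, and apply Lemma 2 to successively finer quantizations of $\mathbf Z$. The conditional entropies tend to zero by martingale convergence. The dual total correlations converge, because
$$\mathrm{DTC}(\mathbf Z)=\sum_i\big[I(Z_i;Z_{-i})-I(Z_i;Z_{<i})\big]$$
and each of these mutual informations is finite. This bounds $R_c$ by (7).

For the lower bound, the assumption on $\rho$ is equivalent to $(n-1)^2\beta<\alpha$. Let $T$ be $\sum_jX_j$ plus independent Gaussian noise, chosen so that conditioning on $T$ reduces the eigenvalue $\alpha$ to $(n-1)^2\beta$. Then $\operatorname{Var}(X_i|T)=(n-1)\beta$, and
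$$\sum_iI(T;X_i)-(n-1)I(T;\mathbf X)=-\frac n2\log\big((n-1)\beta\big)-\frac{n-1}2\log\frac{\alpha}{(n-1)^2\beta}.$$
This again equals (7). Fine quantizations of $T$ and $\mathbf X$ show that $R_d$ is at least this value. Since $R_d\le R_c$, the proof is complete. ∎

### B. Proof of Theorem 6

We have $I(X_2;X_3)=1$ and $I(X_1;X_2)=I(X_1;X_3)=k/2$, which gives the upper bound on $R_c$. For every $T$,
$$\sum_iI(T;X_i)=I(T;V)+2I(T;S)+I(T;V|S)\le2I(T;S,V),$$
since the independence of $S$ and $V$ implies $I(T;V)\le I(T;V|S)$. Thus $R_d=0$.

For the lower bound on $R_c$, we show that terminal 1 must nearly know $S$, although its output is independent of $S$. From now on, $V,S,X_i$ denote blocks of length $m$. Couple independent seeds with them, and put
$$r_i=H(X_i|Z_{-i}),\qquad r=r_1+r_2+r_3.$$
By Lemma 1, it suffices to prove $r\ge m(1-h_2(16/k))$. We may assume that $r\le m$.

Let $Y=(V,Z_2,Z_3)$. Let $(Z_1',S')$ be a conditionally independent copy of $(Z_1,S)$ given $Y$, and put $E=(Z_1,S,Z_1',S')$. Since $I(Y;Z_1)=I(V;Z_1|Z_2,Z_3)\le r_1$, we have
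$$b\triangleq I(Y;E)\le2I(Y;Z_1,S)\le2(r_1+m).$$

The set $\mathcal D=\{t:S_t=0,\ S_t'=1\}$ is a function of $E$. As $V$ is uniform and $I(V;E)\le b$,
$$H(V_{\mathcal D}|E)\ge k\,\mathbb E|\mathcal D|-b.\tag{8}$$
Given $E$, the subblock $V_{\mathcal D}$ can be read from $X_2$. It can also be read from the copy of $X_3$ formed from $(V,S')$. Consequently,
$$H(V_{\mathcal D}|E,Z_3)\le r_2,\qquad H(V_{\mathcal D}|E,Z_2)\le r_3.$$
The independence of $Z_2$ and $Z_3$ gives $I(Z_2;Z_3|E)\le I(Z_2,Z_3;E)\le b$. Therefore,
$$H(V_{\mathcal D}|E)\le H(V_{\mathcal D}|E,Z_2)+H(V_{\mathcal D}|E,Z_3)+I(Z_2;Z_3|E)\le r_2+r_3+b.\tag{9}$$
Combining (8) and (9) yields $k\,\mathbb E|\mathcal D|\le4r+4m\le8m$.

The pair $(S,S')$ is exchangeable, so its expected Hamming distance is at most $16m/k\le m/2$. Hence
$$H(S|Y)=H(S|Y,S')\le H(S\oplus S')\le m\,h_2(16/k).$$
Finally, Lemma 1 and Theorem 1, applied to the source $(S,S,S)$, give
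$$m=H(S)\le\sum_iH(S|Z_{-i})\le r_1+H(S|Y)+r_2+r_3.$$
Thus $r\ge m(1-h_2(16/k))$. ∎

## Conclusions

For finite alphabets, mutual information has an operational extension to any number of variables that respects the pairwise bound and is positive exactly when a common ancestor is necessary. This rate is also the largest value that any admissible additive measure can take. Three questions remain open: whether $R_c$ is itself additive for all pairs of sources, whether it has a single-letter formula, and whether the additive measure of Theorem 4 can be chosen explicitly.
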